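# A Short Proof of Fixed-time Stability for an Integral Sliding Mode Admittance Controller, and a Counterexample for Its Nonsingular Variant

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper gives a short, self-contained proof of Theorem 1 of Sun, Van, McIlvanna, McLoone and Ceglarek, which states that their integral sliding mode controller makes a manipulator with bounded uncertainties fixed-time stable. Firstly, a sign check shows that the perturbed system follows the nominal motion from the initial instant. Then, one scalar inequality gives both stability and a settling-time bound for all admissible gains, and two of the three terms in the original bound drop out. The original explicit estimate of the nominal settling time is recovered when the linear backstepping gain satisfies $\lambda_1\ge1$, and is shown to fail for some smaller gains. Finally, their Theorem 2, on a nonsingular variant, is shown to be false as stated, because some solutions never settle. It is replaced by a bound in terms of the time that a solution spends on one exceptional curve.

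**Keywords:** integral sliding mode control, fixed-time stability, backstepping, settling time, robot manipulator

## 1. Introduction

A robot that shares a task with a person must yield to contact forces and still move accurately. Admittance control meets the first requirement by reshaping the reference trajectory, and leaves the second to a tracking controller. For this purpose, Sun et al. [1] combine integral sliding mode control (ISMC) with fixed-time backstepping. Their main result, Theorem 1, asserts fixed-time stability under bounded uncertainties, with settling time

$$T\le T_{s1}+T_{r1}+T_n. \tag{1}$$

The three terms are the convergence times of the sliding variable, the compensating loop and the nominal closed loop. Their Theorem 2 asserts a similar bound, with an extra constant $\epsilon(\tau)$, for a nonsingular sliding surface.

The argument for (1) uses four quadratic Lyapunov functions, two power-sum inequalities and a quoted fixed-time lemma, and then asserts that the separate times may be added. It also omits a coupling term from the error equation [1, (47)]. We know of no other proof of the theorem.

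The ideas used here have well-known origins. In the work of Utkin and Shi [2], an integral sliding variable is started at zero, so that the perturbed plant copies the nominal one. In the work of Polyakov [3], a differential inequality with two powers gives a uniform settling time. In the work of Aldana-López et al. [4], such times are computed from the integral of the reciprocal decay rate. Lyapunov functions formed as a maximum go back at least to Jiang et al. [5]. The closest result is the fixed-time small-gain theorem of Tang et al. [6], which uses a maximum of four rescaled functions. We borrow the idea of a maximum, but need only a weighted maximum norm and do not invoke that theorem. Nonsingular surfaces were developed by Feng et al. [7] and Zuo [8], and counterexamples to other fixed-time claims were given by Seeber [9].

The contributions are the following.

1. Compared to the proof of Theorem 1 in [1], the present proof needs one sign check, one Lyapunov function and one elementary integral. It works one coordinate at a time, so no power-sum inequality is required. It keeps the omitted coupling and gives the stronger conclusion $T\le T_n$ under the same hypotheses.
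2. Compared to the remaining stability claims of [1], two corrections are made. The explicit estimate of $T_n$ holds for $\lambda_1\ge1$, and up to a factor of two for all gains, but not in general. Theorem 2 fails as stated, and we prove a corrected version in which $\epsilon(\tau)$ is proportional to the time spent on an exceptional curve.

Section 2 fixes the model and proves the one lemma that is needed. Section 3 recalls the controller and contains the proofs. Section 4 gives the examples, and Section 5 concludes. Equation numbers of [1] refer to its arXiv version.

## 2. Problem formulation and preliminaries

### 2.1 Problem Formulation

The Cartesian model of the manipulator [1, (5)] is

$$\ddot x=\Xi u+\Gamma(x,\dot x)+\Psi(x,\dot x,t),\qquad x\in\mathbb R^N. \tag{2}$$

Here $\Xi$ is the inverse of the Cartesian mass matrix, $\Gamma$ is known, and $\Psi$ collects friction and human forces. As in [1], the model is taken to hold throughout the motion, with $\Xi$ invertible.

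**Assumption 1.** The function $\Psi$ is Borel measurable and $|\Psi_i|\le\rho$ for $i=1,\dots,N$, where $\rho>0$ is known.

This is the boundedness assumption of [1], where the absolute value is not printed but is used. The admittance model supplies a reference $x_r$, of which we need only that $\dot x_r$ is locally absolutely continuous. The tracking error is $e=x-x_r$.

### 2.2 Preliminaries

We write $[y]^a=|y|^a\operatorname{sign}(y)$. Scalar functions act on vectors componentwise, and "a.e." refers to time.

**Definition 1.** The settling time $T\in[0,\infty]$ of a solution is the infimum of the times after which $e$ vanishes identically. The closed loop is *fixed-time stable* if $(e,\dot e)=0$ is Lyapunov stable and one finite constant bounds $T$ for every solution from every initial state.

This combines Definitions 1 and 2 of [1]. The next estimate is standard [3, 4].

**Lemma 1.** Let $\psi(y)=ay^\alpha+by^\beta$, where $a,b>0$ and $0<\alpha<1<\beta$. Then

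$$\int_0^\infty\frac{dy}{\psi(y)}<B(a,b):=\frac{2^{(1-\alpha)/2}}{a(1-\alpha)}+\frac{2^{(1-\beta)/2}}{b(\beta-1)}. \tag{3}$$

If $W\ge0$ is locally absolutely continuous and $\dot W\le-\psi(W)$ a.e. where $W>0$, then $W$ is nonincreasing and vanishes for $t\ge B(a,b)$.

**Proof.** For (3), keep only $ay^\alpha$ on $(0,\sqrt2)$ and only $by^\beta$ on $(\sqrt2,\infty)$. A zero of $W$ is a minimum, so $\dot W\le0$ a.e. If $W(t)>0$, then $W>0$ on $[0,t]$. Dividing by $\psi(W)$ and integrating gives $t\le\int_{W(t)}^{W(0)}dy/\psi(y)<B(a,b)$. ∎

## 3. Control design and stability analysis

### 3.1 The Controller and Its Error Dynamics

We recall the design of [1] without changing it. The gains $\lambda_i$, $k_i$ and $\varepsilon$ are positive, $\alpha,p,m\in(0,1)$, and $\beta,q,n>1$. Put

$$\phi(y)=\lambda_1y+\lambda_2[y]^\alpha+\lambda_3[y]^\beta,\qquad \alpha_s=\dot x_r-\phi(e),\qquad z=\dot x-\alpha_s=\dot e+\phi(e).$$

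The control is $u=u_0+u_{sj}$, with $j=1$ for the basic design and $j=2$ for the nonsingular one:

$$
\begin{aligned}
u_0&=\Xi^{-1}\big(-\Gamma+\dot\alpha_s-\phi(z)\big),\\
u_{sj}&=-\Xi^{-1}\big((\rho+\varepsilon)\operatorname{sign}(\sigma_j)+k_3[\sigma_j]^p+k_4[\sigma_j]^q\big).
\end{aligned}\tag{4}
$$

The two sliding variables are

$$S_1=\dot e+k_1[e]^\alpha+k_2[e]^\beta,\qquad S_2=e+k_5^{-m}[w]^{1/m},\quad\text{where } w=\dot e+k_6[e]^n.$$

Their integral versions [1, (18), (33)–(36)] are

$$\sigma_j(t)=S_j(t)-S_j(0)-\int_0^t\dot S_j^{\,\mathrm{nom}}\,dt'.$$

Here $\dot S_j^{\,\mathrm{nom}}$ is the chain-rule expression for $\dot S_j$, with $\ddot e$ replaced by the nominal acceleration $\Xi u_0+\Gamma-\ddot x_r$.

A *solution* is a trajectory on $[0,\infty)$ along which the differentiated signals $x,\dot x,\alpha_s,S_j$ are locally absolutely continuous and the equations hold a.e. Following Filippov [10], $\operatorname{sign}(0)$ in (4) may take any value in $[-1,1]$. Section 3.4 shows that solutions exist from every initial state.

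The true acceleration exceeds the nominal one by $d=\Xi u_{sj}+\Psi$. Hence, in each coordinate, the closed loop is equivalent to

$$\dot e=-\phi(e)+z,\qquad \dot z=-\phi(z)+d,\qquad \dot\sigma_j=g_j\,d,\qquad \sigma_j(0)=0, \tag{5}$$

where $g_j=\partial S_j/\partial\dot e$, that is,

$$g_1=1,\qquad g_2=\frac{|w|^{1/m-1}}{mk_5^m}\ge0.$$

The *nominal system* consists of the first two equations of (5) with $d=0$. Its convergence time $T_n$ is the supremum of its settling times.

### 3.2 Stability of the Fixed-time ISMC

Fix a coordinate and drop its index. By (4) and Assumption 1, $\sigma_jd\le-\varepsilon|\sigma_j|\le0$. Thus $\sigma_j^2$ is nonincreasing, and it starts at zero. Therefore

$$\sigma_j\equiv0,\qquad\text{and hence}\qquad g_jd=0,\quad |d|\le2\rho+\varepsilon\quad\text{a.e.} \tag{6}$$

Next, let $\mu=\min\{1,\lambda_1\}$ and consider

$$W=\max\{|e|,\ |z|/\mu\},\qquad \psi(y)=\lambda_2y^\alpha+\mu^{\beta-1}\lambda_3y^\beta.$$

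The function $W$ is locally absolutely continuous. At almost every time with $W>0$, it has the same derivative as any term attaining the maximum, since their difference has a minimum there. There are two cases.

- If $W=|e|$, then $|z|\le\lambda_1W$, so $\dot W\le-\phi(W)+\lambda_1W\le-\psi(W)$.
- If $W=|z|/\mu$, then $\dot W\le-\phi(\mu W)/\mu+|d|/\mu$. Here $\phi(\mu W)/\mu\ge\psi(W)$, because $\mu^{\alpha-1}\ge1$.

In both cases,

$$\dot W\le-\psi(W)+|d|/\mu\qquad\text{a.e. where }W>0. \tag{7}$$

**Theorem 1.** Under Assumption 1, and for all gains allowed in Section 3.1, the system (2) with $u=u_0+u_{s1}$ is fixed-time stable. The error of every solution solves the nominal system, and

$$T\le T_n\le T^*:=B(\lambda_2,\mu^{\beta-1}\lambda_3). \tag{8}$$

In particular, (1) holds. If $\lambda_1\ge1$, then $T^*=B(\lambda_2,\lambda_3)$, which is exactly the estimate of $T_n$ in [1, (57)].

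**Proof.** Since $g_1=1$, (6) gives $d=0$ a.e. The motion is therefore nominal, and $T\le T_n$. Along any nominal motion, (7) and Lemma 1 show that, in each coordinate, $W$ is nonincreasing and vanishes for $t\ge T^*$. This proves (8). It also proves Lyapunov stability, because $W$ is a norm of $(e,z)$ and $(e,\dot e)\mapsto(e,z)$ is a homeomorphism fixing the origin. Finally, (1) follows from $T_{s1},T_{r1}\ge0$. ∎

**Remark 1.** A reaching time appears only if the integrator is started incorrectly, so that $\sigma_1(0)\ne0$. In that case $\frac{d}{dt}|\sigma_1|\le-k_3|\sigma_1|^p-k_4|\sigma_1|^q$ a.e. where $\sigma_1\neq0$. Lemma 1, with exponents $p,q$, gives the estimate of $T_{r1}$ in [1, (28)] with $N$ replaced by $1$. After that time, Theorem 1 applies.

### 3.3 The Nonsingular Surface

Theorem 2 of [1] claims fixed-time stability for $j=2$, with $T\le T_{s2}+T_{r2}+T_n+\epsilon(\tau)$. The parameter $\tau$ is not defined there and does not occur in the controller. The claim is false as stated (Example 2 below), because $g_2$ vanishes on the curve $w=0$, where $\sigma_2$ cannot detect $d$.

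The time spent on this curve is the only obstruction. For a given solution, let

$$Z_i=\{t\ge0: w_i(t)=0,\ e_i(t)\ne0\},\qquad \tau=\max_i|Z_i|\in[0,\infty],$$

where $|Z_i|$ is Lebesgue measure. Define the constants

$$\delta=\Big(\frac{\alpha\lambda_2}{nk_6}\Big)^{1/(n-\alpha)},\qquad C=\max\Big\{1,\ \frac{2\rho+\varepsilon}{\mu\,\psi(\delta)}\Big\}.$$

With $h(y)=\phi(y)-k_6[y]^n$, we have $z=w+h(e)$. The choice of $\delta$ makes $h'(y)>0$ for $0<|y|\le\delta$, so $h(y)$ has the sign of $y$ there.

**Theorem 2.** Under Assumption 1, and for all gains allowed in Section 3.1, the origin $(e,\dot e)=0$ of the system (2) with $u=u_0+u_{s2}$ is Lyapunov stable. Every solution satisfies

$$\tau\le T\le T^*+C\tau. \tag{9}$$

If $\tau=0$, the motion is nominal and $T\le T_n$.

**Proof.** Fix a coordinate. We use the fact that the derivative of an absolutely continuous function vanishes a.e. on each level set. By (6), $d=0$ a.e. where $w\ne0$. Where $w=e=0$ we have $z=0$, so $d=\dot z+\phi(z)=0$ a.e. there too. Thus $d=0$ a.e. outside $Z$, which proves the last assertion.

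At almost every time with $W>0$, one of the following holds.

i. If $t\notin Z$, then (7) gives $\dot W\le-\psi(W)$.

ii. If $t\in Z$ and $|e|\le\delta$, then $\dot e=-k_6[e]^n$, $z=h(e)$ and $\dot z=h'(e)\dot e$. Hence $e\dot e<0$ and $z\dot z<0$, so $\dot W\le0$.

iii. If $t\in Z$ and $|e|>\delta$, then $W>\delta$. By (6) and (7), $\dot W\le(C-1)\psi(W)$.

In particular, $\dot W\le0$ a.e. where $W\le\delta$. Each set $\{W\le r\}$ with $0\le r<\delta$ is therefore forward invariant. This gives stability and shows that $W$ stays at zero once it gets there.

In all three cases, $\dot W/\psi(W)\le-1+C\mathbf 1_Z$. If $W(t)>0$, integration over $[0,t]$ gives

$$t-C\tau\le\int_{W(t)}^{W(0)}\frac{dy}{\psi(y)}<T^*.$$

This is the upper bound in (9). The lower bound holds because $Z_i\subset[0,T]$. ∎

### 3.4 Properties of the Nominal Controller

The two observations below are not used in the preceding proofs.

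*Existence of solutions.* The nominal system has a continuous right-hand side, so Peano's theorem gives a $C^1$ solution $(e,z)$ from any initial state. It is global because $W$ is nonincreasing.

It remains to check the regularity required in Section 3.1. In a given coordinate, assume by symmetry that $z(0)\ge0$, so that $z$ is nonnegative and nonincreasing. On an interval where $\dot e>0$, the function $\dot e=z-\phi(e)$ is nonincreasing, so such an interval cannot begin at a zero of $\dot e$. Hence $e$ has at most two monotone pieces.

An absolutely continuous function of a monotone absolutely continuous function is absolutely continuous. Thus $[e]^\alpha$ is locally absolutely continuous, and so are $\phi(e)$, $\dot e$, $\alpha_s$ and $S_j$. Taking $\sigma_j\equiv0$ and $\operatorname{sign}(0)=\Psi_i/(\rho+\varepsilon)$ in coordinate $i$ gives $d=0$, and hence a solution for either controller.

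*A bound independent of $\lambda_1$.* Along a nominal motion, Lemma 1 applies to $|z|$ with $(a,b)=(\lambda_2,\lambda_3)$. Once $z=0$, it applies in the same way to $|e|$. Therefore, for all gains,

$$T_n\le2B(\lambda_2,\lambda_3). \tag{10}$$

**Remark 2.** For either surface, $\dot\alpha_s$ contains the factor $|e|^{\alpha-1}\dot e$. It is locally integrable along solutions, but unbounded when $e$ crosses zero with nonzero speed. Neither theorem asserts that the input is bounded.

## 4. Examples and results

**Example 1 (the simulated gains of [1]).** Take $N=2$, $\lambda_1=3$, $\lambda_2=k_1=k_3=20$, $\lambda_3=k_2=k_4=50$, $\alpha=p=5/7$ and $\beta=q=5/3$. The three estimates [1, (16), (28), (57)] add up to about $0.205+0.223+0.217=0.645$ s. For $u=u_0+u_{s1}$, Theorem 1 gives $T\le T^*<0.218$ s.

**Example 2 (Theorem 2 of [1] fails for every choice of gains).** Keep all error coordinates but one at zero, with zero disturbance. In the remaining coordinate, take

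$$e(t)=\big(e_0^{1-n}+(n-1)k_6t\big)^{-1/(n-1)},\qquad e_0>0.$$

Then $\dot e=-k_6e^n$, so $w=0$, $g_2=0$ and $z=h(e)$. All of (5) holds with $\sigma_2\equiv0$, provided that

$$d=D(e):=\phi(h(e))-k_6e^nh'(e).$$

As $y\downarrow0$, we have $h(y)\to0$ and $y^nh'(y)=O(y^{n+\alpha-1})\to0$. We can therefore choose $e_0$ so that $|D|\le\rho$ on $(0,e_0]$.

The disturbance $\Psi(t)=D(e(t))$ then satisfies Assumption 1. With the ordinary value $\operatorname{sign}(0)=0$, we get $u_{s2}=0$ and $d=\Psi$, as required. This is a solution with smooth error and $e(t)>0$ for all $t$, so $T=\infty$. The same trajectory is also a Filippov solution with $\Psi\equiv0$, on taking $\operatorname{sign}(0)=-D(e)/(\rho+\varepsilon)$.

The nominal motion from the same state is a second solution, so a simulation need not reveal the failure. However, Definition 1 of [1] requires every solution to settle. In conventional nonsingular designs [7, 8], the switching term pushes the state across the corresponding curve because the sliding variable is nonzero there. Here $\sigma_2\equiv0$, so that mechanism is absent.

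**Example 3 (the explicit estimate of $T_n$ fails for some small gains).** Take $u=u_0+u_{s1}$, $N=1$, $\alpha=1/2$, $\beta=3/2$ and $\lambda_1=\lambda_2=\lambda_3=\kappa=10^{-6}$. Let $\theta(r)=\int_0^r dy/\phi(y)$. The substitution $y=v^2$ gives

$$\kappa\,\theta(\infty)=\int_0^\infty\frac{2\,dv}{1+v+v^2}=\frac{4\pi}{3\sqrt3}.$$

Keeping one term of $\phi$ gives $\kappa\theta(0.01)\le0.2$ and $\kappa(\theta(\infty)-\theta(100))\le0.2$.

Start from $e(0)=z(0)=100$. Until $t_1=\theta(100)-\theta(0.01)$, we have $z\ge0.01>0.00111=\phi(100)$. On this interval $\dot e>0$ whenever $e=100$, so $e(t_1)\ge100$. Afterwards $z\ge0$ and $\dot e\ge-\phi(e)$, so reaching zero takes at least a further $\theta(100)$. Hence

$$T\ge2\theta(100)-\theta(0.01)\ge\frac1\kappa\Big(\frac{8\pi}{3\sqrt3}-0.6\Big)>4.23\times10^6.$$

However, [1, (57)] gives $B(\kappa,\kappa)=(2^{5/4}+2^{3/4})/\kappa<4.07\times10^6$. With $k_1=\dots=k_4=1$, $p=1/2$ and $q=3/2$, the estimates of $T_{s1}$ and $T_{r1}$ add less than $9$. Thus (1) holds for all gains with $T_n$ as the nominal convergence time, as the theorem defines it, but not with [1, (57)] substituted for $T_n$.

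## 5. Conclusions

Theorem 1 of [1] has been proved under its original hypotheses, with the sharper bound $T\le T_n$. The proof rests on two facts: the integral sliding variable never leaves zero, and a weighted maximum of the two backstepping errors satisfies a scalar fixed-time inequality. The explicit estimate of $T_n$ in [1] is valid for $\lambda_1\ge1$, while (8) and (10) cover all gains.

For the nonsingular surface, no bound holds uniformly over all solutions. A solution settles exactly when it spends finite time on the exceptional curve. Sampling and measurement noise are not covered by this analysis and remain topics for further work.
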